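# Variable kernel estimates, nearest-neighbour ranks, and flatness at most scales

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Density estimation, Breiman's estimate, consistency, nearest-neighbour graph, hubness, tangent measure.

*AMS 2020 subject classifications*: Primary 62G07; secondary 28A75, 60D05.

## ABSTRACT

Let $\mu$ be a distribution on $\mathbb R^d$ without distance ties and with positive lower local dimension, and let $f$ be its density with respect to an arbitrary locally finite measure. We show that the $L_1$ error of the variable kernel estimate with the uniform kernel, averaged logarithmically over the number $k$ of neighbours, tends to zero if and only if $\mu$ is flat at most small scales. An equivalent condition is that

$$\frac1{n\log n}\sum_{i<j}\left|\frac1{r_{ij}}-\frac1{r_{ji}}\right|\to0\quad\text{in probability},$$

where $r_{ij}$ is the rank of $X_j$ among the neighbours of $X_i$. There is also a deterministic version. For a large finite set without ties and with polynomially bounded spread, the $k$-nearest-neighbour graphs are nearly regular on logarithmic average if and only if most neighbourhoods are close to uniformly filled flat discs.

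## RÉSUMÉ

Soit $\mu$ une loi sur $\mathbb R^d$ sans distances ex æquo et de dimension locale inférieure strictement positive, et soit $f$ sa densité par rapport à une mesure localement finie quelconque. L'erreur $L_1$ de l'estimateur à noyau variable uniforme, en moyenne logarithmique sur le nombre de voisins, tend vers zéro si et seulement si $\mu$ est plate à la plupart des petites échelles. Cette condition équivaut à une réciprocité asymptotique des rangs de voisinage. Un énoncé déterministe analogue vaut pour les ensembles finis sans ex æquo et d'étalement polynomial.

## 1. INTRODUCTION

A density estimate should adapt its smoothing locally, and it should itself be a density. The variable kernel estimate of Breiman, Meisel, and Purcell (1977) does both, and its definition makes sense even when the data have no Lebesgue density. Let $X_1,\dots,X_n$ be independent with distribution $\mu$, and let $\mu$ have density $f$ with respect to a locally finite measure $\lambda$ on $\mathbb R^d$. Write $B(x,r)$ for the closed Euclidean ball, $H_{ni}$ for the distance from $X_i$ to its $k$th nearest neighbour, and $B_i=B(X_i,H_{ni})$. With the uniform kernel, the estimate is

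$$f_{nk}(x)=\frac1n\sum_{i=1}^n\frac{I_{x\in B_i}}{\lambda(B_i)}.\tag{1}$$

For Lebesgue measure, Devroye (1985) proved $L_1$ consistency for all $f$, and Devroye and Penrod (1986) proved strong uniform consistency for uniformly continuous $f$.

Multivariate data often lie on thin sets, and one attraction of nearest neighbours is that the geometry of the set usually does not matter. Nearest-neighbour regression is consistent for every design distribution (Stone 1977). The density estimate of Loftsgaarden and Quesenberry (1965), with $\lambda$ in place of volume, converges in probability at $\mu$-almost every point, by the Besicovitch differentiation theorem. One might therefore expect (1) to be distribution-free too. We show that it is not, and we identify the distributions for which it works for most $k$.

The obstacle can be seen in the proof of Devroye and Penrod. The estimate is essentially $f(x)/k$ times the number of balls $B_i$ that cover $x$. Their Lemma 2 bounds this number by a multiple of $k$, and Part 3 of their proof shows that it is close to $k$ wherever $f$ is not small. So the question is when the $k$-nearest-neighbour graph is nearly regular.

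Let $r_{ij}\in\{1,\dots,n-1\}$ be the rank of $X_j$ among the neighbours of $X_i$, and let $D_{ik}=\#\{j\ne i:r_{ji}\le k\}$ be the in-degree of $X_i$. Put

$$\Delta_{nk}=\frac1{nk}\sum_i|D_{ik}-k|,\qquad \rho_{nk}=\frac1{nk}\#\{(i,j):r_{ij}\le k<r_{ji}\}.$$

A bar denotes the logarithmic average, $\bar a_n=(\log n)^{-1}\sum_{k=1}^{n-1}a_{nk}/(k+1)$. In particular,

$$\bar\rho_n=\frac1{n\log n}\sum_{i<j}\left|\frac1{r_{ij}}-\frac1{r_{ji}}\right|.$$

In-degrees and mutual neighbours were studied for Poisson processes, densities and manifolds by Newman, Rinott, and Tversky (1983), Henze (1987), and Brito, Quiroz, and Yukich (2013). Unequal in-degrees are now called hubness, and have been attributed to high dimension (Radovanović, Nanopoulos, and Ivanović 2010) and to density gradients (Low et al. 2013). For kernel estimates on manifolds and rectifiable sets, see Berenfeld and Hoffmann (2021) and Kendrick (2025). These works start from a given geometry. We are concerned with the converse: regularity of the graphs forces the geometry.

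We assume that $\mu$ has no ties and has positive lower local dimension:

$$P(\|X_1-X_2\|=\|X_1-X_3\|)=0,\tag{2}$$

$$\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}>0\quad\text{for }\mu\text{-almost all }x.\tag{3}$$

For $0<p<1$ let $H_p(x)=\inf\{r:\mu(B(x,r))\ge p\}$, and define

$$N_p(y)=\mu\{x:\|x-y\|\le H_p(x)\},\qquad\Delta(p)=\int\left|\frac{N_p}p-1\right|d\mu.$$

Let $\mu_{x,p}$ be the distribution of $(X_1-x)/H_p(x)$ given $X_1\in B(x,H_p(x))$. A *disc* is the uniform distribution on the unit ball of a linear subspace of dimension $1,\dots,d$. Let $\varphi(\sigma)$ be the Wasserstein distance (of order one) from $\sigma$ to the nearest disc, and put $\Phi(p)=\int\varphi(\mu_{x,p})\,\mu(dx)$. We call $\mu$ *flat at most scales* if

$$\frac1T\int_0^T\Phi(e^{-t})\,dt\to0\quad\text{as }T\to\infty.$$

The dimension of the disc may depend on the location and on the scale.

THEOREM 1. *Assume* (2) *and* (3), *and let $J_{nk}=\int|f_{nk}-f|\,d\lambda$ for the estimate* (1). *Then $J_{nk}-\Delta(k/n)\to0$ in probability when $k\to\infty$ and $k/n\to0$. Moreover, the following are equivalent:*

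(i) *$\bar J_n\to0$ in probability;*

(ii) *$\bar\Delta_n\to0$ in probability;*

(iii) *$\bar\rho_n\to0$ in probability;*

(iv) *$\mu$ is flat at most scales.*

*If $c_1r^s\le\mu(B(x,r))\le c_2r^s$ for all $r\le1$ and all $x$ in the support, where $c_1,c_2,s>0$ and $s$ is not an integer, then $\liminf E\bar J_n>0$.*

REMARK 1. Let $\mu$ be a tie-free measure of the last kind and take $\lambda=\mu$. There is then a sequence with $k\to\infty$ and $k/n\to0$ for which (1) fails to estimate the constant $f\equiv1$. In contrast, suppose that a tie-free $\mu$ has a density on a $C^1$ submanifold. Its blow-ups converge to flat measures, and the last step of Lemma 11 gives $\Delta(p)\to0$. Every such sequence $k$ is then consistent.

REMARK 2. Two examples explain the averaging. For the middle-thirds Cantor measure, the balls of mass $2^{-j}$ cut out the basic intervals, so $\Delta(2^{-j})=0$. Consistency along one sequence $k$ thus implies no flatness.

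Next let $\mu$ be the law of $(U,\sum_j\xi_j2^{-2^j})$, where $U$ is uniform on $[0,1]$, the $\xi_j$ are fair bits, and all are independent. Its limiting blow-ups are single lines and pairs of parallel lines of equal weight. The last step of Lemma 11 again gives $\Delta(p)\to0$, while $\Phi(p)\not\to0$. Consistency for all $k$ thus does not imply flatness at all scales.

The link between ranks and flatness needs no randomness. For any points $X_1,\dots,X_n$, let $\Phi_{nk}$ be the average over $i$ of $\varphi(\sigma_{ik})$, where $\sigma_{ik}$ is the empirical measure of the $k$ points $(X_j-X_i)/H_{ni}$ with $r_{ij}\le k$.

THEOREM 2. *For every $d$, $\kappa>0$ and $\epsilon>0$ there exist $\delta>0$ and $n_0$ with the following property. Take any $n\ge n_0$ points of $\mathbb R^d$, none equidistant from two others, such that the largest interpoint distance is at most $n^\kappa$ times the smallest. If one of $\bar\Delta_n,\bar\rho_n,\bar\Phi_n$ is at most $\delta$, then all three are at most $\epsilon$.*

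REMARK 3. The in-degrees alone thus certify that most neighbourhoods are uniformly filled discs, without any knowledge of distances or of the dimension of the discs. The proof uses compactness and gives no explicit $\delta$. We treat only the Euclidean norm and, in Theorem 1, only the uniform kernel.

The closest earlier results belong to geometric measure theory. Marstrand (1964) and Preiss (1987) deduce integer dimension and rectifiability from the existence of $\lim r^{-s}\mu(B(x,r))$ in $(0,\infty)$. Kirchheim and Preiss (2002) study measures that give equal mass to all balls of equal radius centred in the support. Mattila and Preiss (1995) study measures for which each such ball has its centre as centroid. Each of these hypotheses supplies smooth functions that vanish on the support of a limiting measure, and we borrow this device in Lemma 6.

Ranks supply much less. They compare two balls at one radius only, namely the distance between the centres, and Lemmas 5–10 close this gap. The scale-invariant random limit in Lemma 4 adapts the scenery method of Furstenberg (2008) and Hochman (2010); see also Käenmäki, Sahlsten, and Shmerkin (2015). The idea of moving its origin to a typical point goes back to Preiss (1987).

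## 2. PROOFS

For any locally finite $\nu$ we write $F_x(r)=\nu(B(x,r))$ and $H_q(x)=\inf\{r:F_x(r)\ge q\}$, with a superscript $\nu$ when needed. The function $H_q$ is 1-Lipschitz. Locally finite measures converge in the vague topology. If $\nu_i\to\nu$, every point of the support of $\nu$ is a limit of points of the supports of the $\nu_i$. Also, $H_q^{\nu_i}(x)\to H_q^\nu(x)$ at each continuity point $q$ of the limit. For the Besicovitch density and differentiation theorems, see Mattila (1995, Chapter 2).

A *continuum* is a nonempty compact connected set. A bounded sequence of continua has a subsequence converging to a continuum in the Hausdorff metric. We use the cut-wire theorem (Nadler 1992, Chapter V): if no connected subset of a compact set $P$ meets both of two closed subsets, then $P$ is the union of two disjoint compact sets, one containing each. It implies that a closed connected set of diameter greater than $s$ contains, through each of its points, a continuum of diameter between $s/2$ and $s$.

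For $\mu$ satisfying (2), write $x\rightsquigarrow y$ when $\|x-y\|\le H_p(x)$. Then $\mu\{y:x\rightsquigarrow y\}=p$ for almost all $x$. A pair is *one-way* if $x\rightsquigarrow y$ but not $y\rightsquigarrow x$, that is, if

$$H_p(y)<\|x-y\|\le H_p(x).$$

Let $p\rho(p)$ be the $\mu\times\mu$ measure of the one-way pairs. Let $p\rho_\theta(p)$ be the measure of those that also have $H_p(y)\le(1-\theta)H_p(x)$.

LEMMA 1. *Under* (2), *$N_p\le Ap$ with $A$ depending only on $d$, and $\Delta(p)\le2\rho(p)$. Altering the relation $\rightsquigarrow$ on a set of pairs of measure $\eta$ changes $p\Delta(p)$ and $p\rho(p)$ by at most $2\eta$. In particular, $\Delta(p)-\Delta(p')$ and $\rho(p)-\rho(p')$ are $O(|p-p'|/p)$.*

*Proof.* The first bound is the cone argument of Stone (1977), as in Lemma 2 of Devroye and Penrod (1986). Cover $\mathbb R^d$ by $A$ cones with apex $y$ and angular diameter less than $\pi/3$. If $x\rightsquigarrow y$, the part of the cone of $x$ within distance $\|x-y\|$ of $y$ lies in $B(x,H_p(x))$. So each cone contributes at most $p$ to $N_p(y)$.

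Next, $N_p(y)-p$ is the mass of one-way pairs entering $y$ minus that of those leaving $y$, which gives $\Delta\le2\rho$. The rest follows from the definitions, since the relations for $p$ and $p'$ differ on a set of measure $|p-p'|$. Q.E.D.

In Lemmas 2–4 and 11, $\mu_j$ is a sequence of distributions satisfying (2), $X$ has distribution $\mu_j$, $T_j\to\infty$, and

$$T_j^{-1}\sup_{1\le t\le T_j}|\log H_{e^{-t}}(X)|\quad\text{is bounded in probability.}\tag{4}$$

We take $p=e^{-\tau}$, where $\tau$ is uniform on $[1,T_j]$ and independent of $X$, and we often omit $j$. Multiplying $p$ by a constant changes its law by $o(1)$ in total variation. We disregard the event, of probability $o(1)$, that such a multiple leaves $[e^{-T},e^{-1}]$.

LEMMA 2. *For each $L>1$, the ratio $H_{Lp}(X)/H_p(X)$ is bounded in probability. For each $M>1$,*

$$\lim_{L\to\infty}\limsup_jP\{H_{Lp}(X)\le MH_p(X)\}=0.$$

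*Proof.* By (4) we may restrict attention to those $x$ for which $|\log H_{e^{-t}}(x)|\le\kappa T$ on $[1,T]$, where $\kappa$ is a large constant. By telescoping, the integral of $\log\{H_{Lp}(x)/H_p(x)\}$ with respect to $\tau$ is at most $2\kappa T\log L$. Markov's inequality gives the first claim.

For the second, let $r$ be the power of 2 with $r/2<H_p(x)\le r$. It belongs to a fixed set of $O(\kappa T)$ values. If $H_{Lp}(x)\le MH_p(x)$, then $F_x(r/2)<p\le F_x(Mr)/L$. For given $r$ this confines $\tau$ to an interval of length at most

$$\log^+\{Q_r(x)/L\}\le Q_r(x)/L,\qquad Q_r(x)=F_x(Mr)/F_x(r/2).$$

As in Devroye and Wagner (1980),

$$\int Q_r\,d\mu=\int\!\!\int_{B(y,Mr)}\frac{\mu(dx)}{F_x(r/2)}\,\mu(dy)\le C(d,M),$$

because a set of diameter $r/2$ contributes at most 1 to the inner integral. The probability in question is therefore $O(\kappa C(d,M)/L)$. Q.E.D.

LEMMA 3. *If $E\Delta(p)\to0$, then $E\rho_\theta(p)\to0$ for every $\theta\in(0,1)$.*

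*Proof.* Fix $0<\eta<1/2$, $L>1$ and $M>1-\log\eta$. Let $g_0=\log(H_p/H_{Lp})$, and let $g$ be $g_0$ truncated to $[-M,\log\eta]$. Mutual pairs cancel by antisymmetry, so

$$\iint_{\text{one-way}}\{g(x)-g(y)\}\,\mu(dx)\mu(dy)=\int g\,(p-N_p)\,d\mu\le Mp\Delta(p).\tag{5}$$

Every one-way pair has $g(x)-g(y)\ge-2\eta$. This is clear if $g_0(x)>\log\eta$. Otherwise it follows from $H_p(y)<H_p(x)$ and

$$H_{Lp}(y)\ge H_{Lp}(x)-H_p(x)\ge(1-\eta)H_{Lp}(x).$$

If the pair is counted by $\rho_\theta$ and $1-M\le g_0(x)\le\log\eta$, the same computation gives $g(x)-g(y)\ge\theta-2\eta$. Hence (5) yields

$$\theta\rho_\theta(p)\le M\Delta(p)+2\eta+\mu\{g_0\notin[1-M,\log\eta]\}.$$

Take expectations. Choose $\eta$ small, then $L$ and $M$ by Lemma 2, and let $j\to\infty$. Q.E.D.

Let $\nu$ have support $S$, let $x\in S$, and put $\nu^x=\nu(x+\cdot)$. A *return sequence* at $x$ is a positive sequence $s_i\to0$ such that $c_i\nu^x(s_i\,\cdot)\to\nu^x$ for some $c_i>0$. We call $x$ *recurrent* if both of the following hold:

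(R1) there is a return sequence such that every continuum in $S-x$ is a limit of continua in $(S-x)/s_i$;

(R2) $c_i'\nu^x(s_i'\,\cdot)\to\nu^x$ for some $c_i'>0$ and $s_i'\to\infty$.

For $q>0$ define the zoom $Z_q\nu=q^{-1}\nu(H_q^\nu(0)\,\cdot)$. It satisfies $Z_qZ_{q'}=Z_{qq'}$.

LEMMA 4. *The random measures $\nu_j=p^{-1}\mu_j(X+H_p(X)\,\cdot)$ are tight. Let $\nu$ be a subsequential limit in distribution, with support $S$. Its law is invariant under $Z_q$ and $Z_{1/q}$ for some $q>1$. Almost surely, $0\in S$, $\nu$ has infinite mass, and $\nu$-almost every point is recurrent. If $E\Delta(p)\to0$, then almost surely*

$$F_y(r')\le F_x(r)\quad\text{whenever }x,y\in S\text{ and }r'<\|x-y\|<r.\tag{6}$$

*Proof.* We have $H_L^{\nu_j}(0)=H_{Lp}(X)/H_p(X)$. The second claim of Lemma 2 gives tightness and, applied to $p/L$, shows that $0\in S$. The first claim shows in the same way that $\nu$ has infinite mass and no atom at 0. We use Skorokhod's representation whenever almost sure convergence is convenient.

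All but countably many $q$ are almost surely continuity points of $q\mapsto H_q^\nu(0)$. For such $q$ we have $Z_q\nu_j\to Z_q\nu$. Since $Z_q\nu_j$ is $\nu_j$ with $p$ replaced by $qp$, the measures $Z_q\nu$ and $\nu$ have the same law. Choose $q>1$ so that this holds for both $q$ and $1/q$.

Take a countable base of the space of continua. For each basic open set, record whether $S$ contains a continuum belonging to it. These events are analytic, hence measurable for the completed law. Together with $\nu$, the records form a random element of a separable metric space. By Poincaré's recurrence theorem, this element is almost surely a limit point of its own orbit under $Z_{1/q}$, and also under $Z_q$. This gives (R1) and (R2) at 0.

To move the origin, fix $L$ and draw $Y$ from $\mu_j$ conditioned on $B(X,H_{Lp}(X))$. Given $p$, the density of $Y$ with respect to $\mu_j$ is $N_{Lp}/(Lp)\le A$. Put

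$$y_j=\frac{Y-X}{H_p(X)},\qquad\sigma_j=\frac{H_p(Y)}{H_p(X)}\le1+\|y_j\|,\qquad\nu_j'=\nu_j(y_j+\sigma_j\,\cdot).$$

Then $\nu_j'$ is $\nu_j$ with $X$ replaced by $Y$, and $y_j$ is tight by Lemma 2. Along a subsequence, $(\nu_j,y_j,\sigma_j,\nu_j')$ converges in distribution to some $(\nu,y,\sigma,\nu')$. The law of $\nu'$ is at most $A$ times that of $\nu$, so $\nu'$ has infinite mass and a recurrent origin. If $\sigma=0$, then $\nu$ would give infinite mass to every neighbourhood of $y$. Thus $\sigma>0$, $\nu'=\nu(y+\sigma\,\cdot)$, and $y$ is recurrent for $\nu$.

Given $\nu_j$, the point $y_j$ has law $\nu_j/L$ restricted to $B(0,H_L^{\nu_j}(0))$. Also, $\liminf H_L^{\nu_j}(0)\ge H_L^\nu(0)$. By Fatou's lemma, the conditional law of $y$ given $\nu$ dominates $\nu/L$ on the open ball of radius $H_L^\nu(0)$. Letting $L\to\infty$ shows that $\nu$-almost every point is recurrent.

Finally, suppose $E\Delta(p)\to0$, and fix positive rationals $q,L$ and $\theta<1$. Let $\beta_j$ be the $\nu_j\times\nu_j$ measure of the pairs $(x,y)$ with

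$$\|x\|\le H_L(0),\qquad H_q(y)<\|x-y\|\le H_q(x),\qquad H_q(y)\le(1-\theta)H_q(x),$$

where $H$ refers to $\nu_j$. Fubini's theorem and Lemmas 1 and 3 give $E\beta_j\le ALq\,E\rho_\theta(qp)\to0$. So almost surely $\liminf\beta_j=0$ for all $q,L,\theta$.

If (6) fails, choose a rational $q$ with $F_x(r)<q<F_y(r')$, and choose $r'<r_1<\|x-y\|<r_2<r$. For large $j$, all pairs $(x',y')$ in a fixed neighbourhood of $(x,y)$ satisfy

$$H_q^{\nu_j}(y')\le r_1<\|x'-y'\|<r_2\le H_q^{\nu_j}(x').$$

Then $\liminf\beta_j>0$ for suitable $L$ and $\theta$, a contradiction. Q.E.D.

Lemmas 5–10 are deterministic. In them, $\nu$ is a locally finite measure of infinite mass that satisfies (6), and $\nu$-almost every point is recurrent. Recurrent points are then dense in $S$. We assume $0\in S$ and work in the linear span $V$ of $S$. Put $R(x,y)=F_x(\|x-y\|)$.

If a recurrent point $x$ is a $\nu$-density point of a set $E$, then along any return sequence

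$$c_i\,(\nu|_E)(x+s_i\,\cdot)\to\nu^x,\tag{7}$$

because $c_iF_x(Ms_i)$ is bounded for each $M$.

LEMMA 5. (a) *$F_x(r)$ is jointly continuous, and $R$ is symmetric on $S\times S$.*

(b) *If $x$ is recurrent, the direction of any chord of $S$ is the limit of $(x_i-x)/\|x_i-x\|$ for some $x_i\to x$ in $S$.*

(c) *Every connected component of $S$ is unbounded. For $x\in S$, $F_x$ is a homeomorphism of $[0,\infty)$, and for $x,y\in S$ and $q>0$,*

$$\operatorname{sign}\{\|x-y\|-H_q(x)\}=\operatorname{sign}\{\|x-y\|-H_q(y)\}.\tag{8}$$

*Proof.* (a) Suppose $\nu$ charges a sphere or a point of $V$. Apply (7) at a recurrent density point $x$ of that set. Then $\nu^x$ is carried by a proper subspace of $V$, although $S-x$ spans $V$. So spheres and points are null, which gives continuity. Symmetry now follows from (6). Continuity also shows that $R(x,\cdot)$ maps $\nu$ to Lebesgue measure on $(0,\infty)$.

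(b) For $z\in S$ let $\mathcal D_z$ be the closure of the set of directions from $z$ to other points of $S$. By (R2), $c_i'\nu^z(s_i'\,\cdot)\to\nu^x$, so $\mathcal D_x\subseteq\mathcal D_z$. Hence $\mathcal D_x$ is the same for all recurrent $x$, and by density it contains all chord directions. By (R1), each of its elements is a limit of the stated kind.

(c) If some component is bounded, the cut-wire theorem gives a nonempty compact set $P$ that is open in $S$. It is not a single point, by (a). Let $y_0,y_1\in P$ realize its diameter, and let $v$ be the direction of $y_1-y_0$. Then $\langle y-y_0,v\rangle>0$ for all $y\in P\setminus\{y_0\}$. Let $r_2$ be the distance from $y_0$ to $S\setminus P$. Choose $r_1>0$ and $q_1,q_2$ with

$$F_{y_0}(r_1)<q_1<q_2<F_{y_0}(r_2),$$

and put $K=\{y\in P:\|y-y_0\|\ge r_1\}$.

Take a recurrent $x$ so near $y_0$ that $\langle y-x,v\rangle$ has a positive lower bound on $K$. By (b), choose $x',x''\in S$ near $x$, in directions near $v$, with $x''$ much nearer to $x$ than $x'$. Then

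$$\|y-x'\|<\|y-x''\|<\|y-x\|\quad\text{for all }y\in K.$$

Since $x''\in S$, this gives $R(y,x')<R(y,x)$. By symmetry, $R(x',y)<R(x,y)$ on $K$. If $x$ and $x'$ are close enough to $y_0$, then for $y\in S\setminus K$ these two numbers are both below $q_1$ or both above $q_2$.

Put $g(t)=\min\{q_2,\max(q_1,t)\}-q_2$. Then $g(R(x',\cdot))\le g(R(x,\cdot))$ on $S$, strictly on a set of measure at least $q_2-q_1$. But both sides have $\nu$-integral $\int_0^\infty g$, a contradiction.

So all components are unbounded, and $S$ contains points at every distance from $x$. Hence $F_x$ is strictly increasing, and both sides of (8) equal the sign of $R(x,y)-q$. Q.E.D.

For $\chi\in C_c^\infty(\mathbb R)$ put $U_\chi(x)=\int\chi(\|x-y\|^2)\,\nu(dy)$.

LEMMA 6. *Let $w\in V$. If $\partial_wU_\chi=0$ at all recurrent points, for all $\chi$, then $\nu$ is invariant under translation by multiples of $w$.*

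*Proof.* By Lemma 5(b), a smooth function on $V$ that vanishes on $S$ has zero gradient at recurrent points, and hence on $S$. By iteration, all its derivatives vanish on $S$. Applying this to $\partial_wU_\chi$ at 0 gives

$$\int\partial_w\partial^\alpha[\chi(\|y\|^2)]\,\nu(dy)=0$$

for all multi-indices $\alpha$.

Now $\partial^\alpha[\chi(\|y\|^2)]$ equals $2^{|\alpha|}y^\alpha\chi^{(|\alpha|)}(\|y\|^2)$ plus similar terms with monomials of lower degree. On $[0,\infty)$, $\chi^{(|\alpha|)}$ can be any smooth function of bounded support. By induction on the degree, $\int\partial_w[Q(y)\chi(\|y\|^2)]\,\nu(dy)=0$ for every polynomial $Q$. Polynomial approximation in $C^1$ shows that $\partial_w\nu=0$ as a distribution. Q.E.D.

For $x\in S$, call $u$ a *$q$-direction* at $x$ if $\|u\|=1$ and $x+H_q(x)u\in S$. Let $m_x(q)$ be the conditional $\nu$-mean of $(y-x)/\|y-x\|$ given $R(x,y)=q$. With $\psi(r)=\chi(r^2)$ we have

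$$U_\chi(x)=\int_0^\infty\psi(H_q(x))\,dq,\qquad\nabla U_\chi(x)=-\int_0^\infty\psi'(H_q(x))\,m_x(q)\,dq.\tag{9}$$

For linear functionals $a$ and $a'$, say that $a'$ *follows* $a$ on a set if $a(z')>a(z)$ implies $a'(z')\ge a'(z)$ for all $z,z'$ in that set. This property is preserved by translations, dilations and limits of sets.

LEMMA 7. *Let $x$ be recurrent. For almost all $q$ and every $q$-direction $u$ at $x$, the functional $\langle u-m_x(q),\cdot\rangle$ follows $\langle u,\cdot\rangle$ on $S$.*

*Proof.* Let $v$ be a chord direction, and take $x_i$ as in Lemma 5(b). The functions

$$g_i(q)=\frac{H_q(x_i)-H_q(x)}{\|x_i-x\|}$$

are bounded by 1. Let $g$ be a subsequential weak-star limit. Computing the derivative of $U_\chi$ along $x_i$ from both formulas in (9) gives

$$\int_0^\infty\psi'(H_q(x))\{g(q)+\langle m_x(q),v\rangle\}\,dq=0.$$

Here $\psi'$ can be any function in $C_c^\infty(0,\infty)$, and $q\mapsto H_q(x)$ is a homeomorphism. So $g=-\langle m_x,v\rangle$ almost everywhere. By Fatou's lemma, $g\ge\liminf g_i$ almost everywhere.

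Let $u$ be a $q$-direction with $\langle u,v\rangle>0$, and put $y=x+H_q(x)u$. For large $i$ we have $\|x_i-y\|<\|x-y\|$, and the latter equals $H_q(y)$ by (8). Using (8) again gives $H_q(x_i)>\|x_i-y\|$. Therefore $\liminf g_i(q)\ge-\langle u,v\rangle$.

It follows that $\langle u-m_x(q),v\rangle\ge0$ outside a null set of $q$ that does not depend on $u$. Apply this to a countable dense set of chord directions. Q.E.D.

Lemma 7 gives no information when $m_x(q)$ is parallel to all the $q$-directions. The next lemma deals with this case.

LEMMA 8. *Let $\pi$ be the orthogonal projection onto a subspace $W$ of $V$, and let $x\in S$. Suppose that $E\subseteq S$ has positive measure, and that for each $y\in E$ we have $\pi(y-x)\ne0$ and*

$$\pi(z-x)\in\mathbb R\,\pi(y-x)\quad\text{for all }z\in S\text{ with }\|z-x\|=\|y-x\|.$$

*Then there is a unit vector $u$ with $\pi u\ne0$ such that, for every continuum $K\subseteq S$, every real $t$ and every $\delta>0$,*

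$$\operatorname{diam}b(K\cap\{|a-t|\le\delta\})\le3\,\omega(K,2\delta).\tag{10}$$

*Here $a=\langle u,\cdot\rangle$, $b$ is the orthogonal projection onto $W\cap u^\perp$, and $\omega(K,\delta)$ is the supremum of the diameters of subcontinua of $K$ contained in some slab $\{|a-t'|\le\delta\}$.*

*Proof.* Translate so that $0\in E$ is a recurrent density point of $E$, and put $u=-x/\|x\|$. By (R1) there are continua $K_i\subseteq S/s_i$ converging to $K$. The functions $a_i(z)=(\|s_iz-x\|-\|x\|)/s_i$ converge to $a$ locally uniformly.

For each real $t'$ there are levels $t_i\to t'$ such that

$$\operatorname{diam}b(K_i\cap\{a_i=t_i\})\to0.\tag{11}$$

If $t'\notin a(K)$, take $t_i=t'$, so that the set is eventually empty. Otherwise $t'=a(z)$ for some $z\in K$. By (7) there are $z_i\in E/s_i$ converging to $z$, and we take $t_i=a_i(z_i)$. The projections under $\pi$ of two points of $K_i$ at this level differ by a bounded multiple of $\pi(s_iz_i-x)$. This vector tends to $\|x\|\pi u$, which $b$ annihilates. This proves (11).

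Choose such levels for $t-2\delta$ and $t+2\delta$. Let $P_i$ be the closed part of $K_i$ between them, and call the two level sets its ends. By the cut-wire theorem and the connectedness of $K_i$, every component of $P_i$ meets an end unless $P_i=K_i$. For the same reason, if both ends are nonempty, some component meets both. So any two points of $P_i$ are linked through at most three components and the two ends.

The ends are negligible by (11). Any limit of components is a subcontinuum of $K\cap\{|a-t|\le2\delta\}$. Every point of $K\cap\{|a-t|\le\delta\}$ is a limit of points of $P_i$, so (10) follows. Q.E.D.

LEMMA 9. *Let $x$ be recurrent, and let $C$ be its component in $S$. There are a return sequence $s_i$ at $x$, points $z_i\in C$, and a line $\ell$ through $0$, such that every point of $\ell$ is a limit of points of $(C-z_i)/s_i$.*

*Proof.* Let $\mathcal G$ be the family of continua with more than one point that are limits of sets

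$$K_i^*=(K_i-z_i)/s_i,$$

where $K_i\subseteq C$ is a continuum, $z_i\in K_i$, and $s_i$ is a return sequence at $x$. This family is nonempty by Lemma 5(c). Choose $\Gamma=\lim K_i^*$ in $\mathcal G$ whose linear span $W$ has the least dimension.

If $i(l)\to\infty$ fast enough, then $s_{i(l)}s_l$ is again a return sequence. So we may take subcontinua of $K^*_{i(l)}$ of diameter between $s_l/2$ and $s_l$, translate them to contain 0, and magnify them by $1/s_l$. Any limit belongs to $\mathcal G$. We call this a *second zoom*.

We first claim:

$$\text{if }a\ne0\text{ on }W\text{ and }a'\text{ follows }a\text{ on }\Gamma,\text{ then }a'\text{ is a multiple of }a\text{ on }W.\tag{12}$$

Indeed, $g(t)=\max\{a'(z):z\in\Gamma,\ a(z)=t\}$ is nondecreasing on the nondegenerate interval $a(\Gamma)$. At interior levels $a(z)=t$ we have $g(t-)\le a'(z)\le g(t)$. Choose $z_0\in\Gamma$ at an interior level where $g$ has a finite derivative $c$. Then

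$$(a'-ca)(z-z_0)=o(\|z-z_0\|)\quad\text{as }z\to z_0\text{ in }\Gamma.$$

A second zoom at points approaching $z_0$ gives a member of $\mathcal G$ inside $W\cap\ker(a'-ca)$. Minimality proves (12).

Suppose that $\dim W\ge2$, and let $\pi$ be the projection onto $W$. We show that $\pi m_{x'}(q)=0$ for almost all $q$, at every recurrent $x'$.

Assume not. Lemma 7 and (12) show that, for almost every $q$ with $\pi m_{x'}(q)\ne0$, all $q$-directions at $x'$ project to multiples of $\pi m_{x'}(q)$. Let $E$ consist of the $y\in S$ for which $R(x',y)$ is such a $q$ and $\pi(y-x')\ne0$. By the definition of $m_{x'}$, we have $\nu(E)>0$. Thus Lemma 8 applies. Take $u,a,b,\omega$ from that lemma. By scaling, (10) also holds for each $K_i^*$.

There is an $\epsilon>0$ such that

$$\limsup_i\omega(K_i^*,2\epsilon s_l)\le s_l\quad\text{for all large }l.\tag{13}$$

Otherwise, along a subsequence of $l$ and for arbitrarily large $i$, the set $K_i^*$ would contain a continuum of diameter greater than $s_l$ in a slab of width $o(s_l)$. A second zoom would then give a member of $\mathcal G$ inside $W\cap u^\perp$, contradicting minimality.

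By (10) and (13), points $z,z'\in\Gamma$ with $|a(z-z')|\le\epsilon s_l$ satisfy $\|b(z-z')\|\le3s_l$. Adding these inequalities along the interval $a(\Gamma)$ and letting $l\to\infty$ gives

$$\|b(z-z')\|\le(3/\epsilon)\,|a(z-z')|\quad\text{for all }z,z'\in\Gamma.$$

Let $e$ be a unit vector in $W\cap u^\perp$. Then $\langle e,\cdot\rangle+(3/\epsilon)a$ follows $a$ on $\Gamma$ without being a multiple of $a$ on $W$. This contradicts (12).

So $\pi m_{x'}=0$ almost everywhere, for each recurrent $x'$. By (9) and Lemma 6, $\nu$ is invariant under translation by $W$. But then $C$ contains a line and $\mathcal G$ contains a segment, which contradicts $\dim W\ge2$.

Hence $\dim W=1$ and $\Gamma$ is a segment. Magnifying $K^*_{i(l)}$ by $1/s_l$, about points approaching the midpoint of $\Gamma$ and with $i(l)$ growing fast enough, produces the line. Q.E.D.

Call a measure *flat* if it is a positive multiple of Lebesgue measure on a linear subspace of dimension at least one.

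LEMMA 10. *The measure $\nu$ is flat.*

*Proof.* Take any recurrent point, and translate it to 0. Fix $q>0$. We show that

$$H_q(y)=H_q(0)\quad\text{for all }y\in S\text{ with }\|y\|<H_q(0).\tag{14}$$

Take $s_i,z_i,\ell$ from Lemma 9, with the associated constants $c_i$. Put $q_i=q/c_i$, and define the 1-Lipschitz functions

$$G_i(z)=H_{q_i}(z_i+s_iz)/s_i.$$

Let $y$ be as in (14), and put $h=H_q(y)$. By (8), $\|y\|<h$. Choose $y_i\in S$ with $y_i/s_i\to y$, and put $h_i=H_{q_i}(y_i)$. Since $c_i\nu(s_i\,\cdot)\to\nu$, we have $h_i/s_i\to h$. In particular, $\|y_i\|<h_i$ for large $i$.

Let $\Sigma_i=\{z\in S:H_{q_i}(z)=h_i\}$, a closed set. By (8), a point of $S$ at distance exactly $h_i$ from a point of $\Sigma_i$ belongs to $\Sigma_i$. So the set of points of $S$ at distance less than $h_i$ from $\Sigma_i$ is both open and closed in $S$. It contains 0, hence the component of 0, hence $z_i$. There is thus a point $w_i\in(S-z_i)/s_i$ with

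$$\|w_i\|<G_i(w_i)=h_i/s_i.$$

By (8), also $\|w_i\|<G_i(0)$.

The case $y=0$ shows that $G_i(0)$ is bounded. Pass to a subsequence, independent of $y$, along which $G_i\to G$ locally uniformly. If $w$ is a limit point of the $w_i$, then $G(w)=h$ and $\|w\|\le\min\{h,G(0)\}$. In the limit, (8) gives

$$\{\|z-z'\|-G(z)\}\{\|z-z'\|-G(z')\}\ge0\quad\text{for }z,z'\in\ell\cup\{w\}.\tag{15}$$

We claim that $G$ is constant on $\ell$, which we identify with $\mathbb R$. If $G(z)=g>0$, the first factor in (15) changes sign at $z'=z\pm g$. The second must vanish there, so $G(z\pm g)=g$. Thus $G=g$ on $z+g\mathbb Z$. If $G$ were not constant, it would take values $0<g=G(z)<g'=G(z')$. For a suitable integer $l$,

$$|(z'+lg')-(z+lg)|\le(g'-g)/2,$$

whereas the values of $G$ at these two points differ by $g'-g$. This violates the Lipschitz property.

If $h\ne G(0)$, some point of $\ell$ has distance from $w$ strictly between these two numbers, contrary to (15). So $H_q(y)=G(0)$ for every $y$ in (14), including $y=0$. This proves (14).

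By (14), $F_y(r)=F_0(r)$ whenever $y\in S$ and $r>\|y\|$. Therefore, as $y\to0$ in $S$,

$$U_\chi(y)-U_\chi(0)=-\int_0^{\|y\|}2r\chi'(r^2)\{F_y(r)-F_0(r)\}\,dr=O(\|y\|^2).$$

Lemma 5(b) gives $\nabla U_\chi(0)=0$. The recurrent point was arbitrary, so Lemma 6 shows that $\nu$ is invariant under all translations of $V$. Q.E.D.

LEMMA 11. *Let the $\mu_j$ satisfy* (2) *and* (4). *If one of $E\Delta(p)$, $E\rho(p)$, $E\Phi(p)$ tends to zero, then every limit $\nu$ in Lemma* 4 *is almost surely flat, and all three tend to zero.*

*Proof.* If $E\rho(p)\to0$ or $E\Delta(p)\to0$, flatness follows from Lemmas 1, 4 and 10. Suppose $E\Phi(p)\to0$. The restriction of $\nu_j$ to $B(0,1)$ is $\mu_{X,p}$, and the set of discs is compact. So $\nu$ agrees with a flat measure in the open unit ball. By invariance under $Z_q$, it does so in the open ball of radius $H_{q^l}(0)$ for every $l$. These radii tend to infinity, so $\nu$ is flat.

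Now let $\nu_j\to\nu$ with $\nu$ flat. The unit sphere is null, so $\nu(B(0,1))=1$ and $\varphi(\mu_{X,p})\to0$. Also,

$$E\rho(p)=E\,\nu_j\{y:H_1^{\nu_j}(y)<\|y\|\le1\}.$$

The quantity under the expectation is at most 1. Its upper limit is at most $\nu\{y:H_1^\nu(y)\le\|y\|\le1\}$, which is zero because $H_1^\nu=1$ on the support. Bounded convergence completes the proof. Q.E.D.

*Proof of Theorem 1.* In Parts 1 and 2, $p=k/n$.

*Part 1.* The measure $f_{nk}\,d\lambda$ is the average of the conditional measures $\lambda(\cdot\mid B_i)$. We make three replacements and bound the expected cost of each in total variation norm.

First replace $\lambda(\cdot\mid B_i)$ by $\mu(\cdot\mid B_i)$. By (2), $\mu(B_i)$ has the beta $(k,n-k)$ distribution, with mean $p$ and variance at most $p^2/k$. Hence $P\{H_{ni}>H_{\sqrt p}(X_i)\}\le\sqrt p$, and the cost is at most

$$\eta(p)=2\sqrt p+E\sup_{0<r\le H_{\sqrt p}(X_1)}\big\|\lambda(\cdot\mid B(X_1,r))-\mu(\cdot\mid B(X_1,r))\big\|.$$

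Almost surely $X_1$ is a Lebesgue point of $f$ with respect to $\lambda$, and $f(X_1)>0$. So $\eta(p)\to0$ as $p\to0$.

Next replace $B_i$ by $B(X_i,H_p(X_i))$. The two balls are nested, so this costs at most $2E|\mu(B_1)-p|/p\le2/\sqrt k$.

The resulting measure has $\mu$-density $k^{-1}\sum_iI_{X_i\rightsquigarrow x}$. This has mean $N_p(x)/p$ and variance at most $N_p(x)/(kp)$. Since $\int N_p\,d\mu=p$, replacing it by its mean costs at most $1/\sqrt k$. Thus

$$E|J_{nk}-\Delta(k/n)|\le3/\sqrt k+\eta(k/n),\tag{16}$$

which proves the first assertion.

*Part 2.* For each $i$, the sets $\{j\ne i:r_{ij}\le k\}$ and $\{j\ne i:X_i\rightsquigarrow X_j\}$ are nested, and the second has binomial $(n-1,p)$ size. Their difference therefore has expected size at most $\sqrt k+1$.

For the relation $\rightsquigarrow$, the in-degree of $X_i$ is binomial $(n-1,N_p(X_i))$ given $X_i$. Its expected distance from $nN_p(X_i)$ is at most $\sqrt k+1$. The expected number of one-way pairs is $n(n-1)p\rho(p)$. It follows that

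$$E\Delta_{nk}=\Delta(k/n)+O(k^{-1/2}),\qquad E\rho_{nk}=\rho(k/n)+O(k^{-1/2}).\tag{17}$$

*Part 3.* Put $T=\log n$. Sum (16) and (17) with weights $1/(k+1)$, and use the last statement of Lemma 1. This shows that $E\bar J_n$ and $E\bar\Delta_n$ both equal

$$\frac1T\int_1^T\Delta(e^{-t})\,dt+o(1),$$

and that $E\bar\rho_n$ equals the same expression with $\rho$ in place of $\Delta$.

By (3), $|\log H_{e^{-T}}(x)|=O(T)$ for almost all $x$, so (4) holds with $\mu_j=\mu$. The three statistics lie in $[0,2]$, so they tend to zero in probability exactly when their means do. Lemma 11 gives the equivalence of (i)–(iv).

Finally, under the two-sided bound on $\mu(B(x,r))$, every limit $\nu$ in Lemma 4 satisfies

$$(c_1/c_2)r^s\le\nu(B(0,r))\le(c_2/c_1)r^s\quad\text{for all }r>0.$$

If $s$ is not an integer, $\nu$ is not flat. By Lemma 11, $E\bar J_n$ cannot tend to zero along any subsequence. Q.E.D.

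*Proof of Theorem 2.* If the theorem fails, there are configurations with $n\to\infty$ for which one of the three averages tends to zero while another stays above $\epsilon$. Scale each so that its smallest distance is 1. Let $\mu_n$ spread mass $1/n$ uniformly over each ball $B(X_i,\eta_n)$. Choose $\eta_n\le1/n$ so small that the order of the neighbours is unchanged when the points move within their balls. Then $\mu_n$ satisfies (2).

Let $k/n<p<(k+1)/n$, and let $x$ lie in the ball of $X_i$. Then $B(x,H_p(x))$ contains that ball and those of the first $k-1$ neighbours of $X_i$. The only other ball it meets is that of the $k$th neighbour. In particular $|H_p(x)-H_{ni}|\le2\eta_n$, so the bound on the spread gives (4) with $T=\log(n/2)$.

The relation $\rightsquigarrow$ differs from the one induced by $r_{ij}\le k$ on a set of pairs of measure at most $2/n$. Also, $(\mu_n)_{x,p}$ is within Wasserstein distance $O(1/k)$ of $\sigma_{ik}$. With Lemma 1, we obtain

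$$|\Delta(p)-\Delta_{nk}|+|\rho(p)-\rho_{nk}|+|\Phi(p)-\Phi_{nk}|=O(1/k).$$

The three expectations in Lemma 11 therefore differ from $\bar\Delta_n,\bar\rho_n,\bar\Phi_n$ by $o(1)$, and that lemma gives a contradiction. Q.E.D.
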